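# LOWER BOUNDS FOR THE PRECONDITIONER IN VERIFIED SPARSE LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rump's error bounds for least squares problems and underdetermined systems need a matrix $S$ with $\|I-(AS)^T(AS)\|<1$, and this is checked in the $\infty$-norm. We show that such an $S$ can be forced to be nearly full although $A$ is sparse and well-conditioned. For every $\varepsilon>0$ there are constants $c<d$ such that, as $n\to\infty$, almost all $m\times n$ matrices with $c$ entries $\pm1$ per row and $d$ per column have condition number at most $1+\varepsilon$, yet both $S$ and $AS$ must have at least $n^{2-\varepsilon}$ nonzeros. This holds for every test using only an entrywise bound on $|I-(AS)^T(AS)|$. In the spectral norm, $\mathcal O(n)$ nonzeros suffice. For at most $d$ nonzeros per row and column, $d\ge4$ a power of two, the worst-case size of $S$ becomes superlinear at condition number $1+\Theta(1/d)$.

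**Key words.** Least squares problems, verified error bounds, sparse approximate inverse, diagonal dominance, random matrices.

**AMS subject classifications.** 65F20, 65G20, 65F50

## 1. Introduction.

Let $A\in\mathbb R^{m\times n}$ with $m\ge n$. The least squares bounds of Rump [9], and their componentwise versions [10], hold for any $S\in\mathbb R^{n\times n}$ for which $X:=AS$ satisfies $\|I-X^TX\|<1$. The implementation in [9, Section 6] checks this in the $\infty$-norm and takes for $S$ an approximate inverse of the triangular QR factor. That matrix is usually full, which Rump identifies as the limit of his method for large sparse problems. We ask how much can be gained by another choice of $S$.

Call $S$ *admissible* for $A$ if

$$\varrho\big(|I-X^TX|\big)<1, \tag{1.1}$$

where $\varrho$ is the spectral radius. The tests in the $1$-, $\infty$- and Frobenius norms all imply (1.1). So does any proof of full rank using only a bound $|I-X^TX|\le E$. Indeed, we may assume $E$ symmetric, and if $\varrho(E)\ge1$, then the singular Gram matrix $I-E/\varrho(E)$ obeys the same bound.

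For $A$ of full rank, the triangular choice is admissible and has at most $n(n+1)/2$ nonzeros. We show that the exponent $2$ cannot be lowered uniformly over sparse, well-conditioned matrices. This is already so for almost all sparse sign matrices with suitable row and column counts (Corollary 3.3). A second construction gives a lower bound for prescribed sparsity and condition number (Theorem 4.3). For example, with four nonzeros per row and column and condition number at most $100$, it forces $n^{1.94}$ nonzeros for large $n$.

Two difficulties arise. If $AS$ has orthonormal columns, so has $ASQ$ for every orthogonal $Q$. Hence $S$ need not be close to any particular matrix. Moreover, (1.1) may hold with an arbitrarily small margin, so $X$ may be arbitrarily ill-conditioned. Theorem 2.2 removes the second difficulty at the cost of a factor $\mathcal O(\log^2n)$. The first is then handled by trace identities that do not depend on $Q$.

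Classical decay estimates [3] lead to sparse approximate inverses of well-conditioned band matrices. Tessera [13] showed that, without such geometry, invertibility on $\ell^2$ does not give an inverse with bounded row and column sums. Kumar and Volk [7] proved quadratic lower bounds for exact factorizations $B^TB$ of explicit semidefinite matrices. Bandeira, Mixon and Steinerberger [2] bounded the $\ell_1$-cost of rank-one decompositions of certain dense matrices from below. We borrow their idea of testing against a quadratic form that is small on sparse vectors. Kelner et al. [6] found obstructions to preconditioning the Lasso, using sparse matrices with polynomially growing condition number. We know of no earlier superlinear lower bound for (1.1) with bounded sparsity and bounded condition number.

We write $\operatorname{nnz}$ for the number of nonzero entries, $\operatorname{cond}(A)=\sigma_1(A)/\sigma_n(A)$, and $\log=\log_2$. The $\epsilon_i$ are independent random signs. The letter $C$ denotes constants that may change between occurrences. They are absolute except in Section 3. All results carry over by transposition to the condition $\|I-(SA)(SA)^T\|<1$ for underdetermined systems.

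## 2. Preliminary estimates.

The first lemma adapts the harmonic extensions and level-set estimates of Schild, Rao and Srivastava [11] from Laplacians to matrices with arbitrary signs. Scalar functions act on vectors entrywise.

**Lemma 2.1.** *Let $G\in\mathbb R^{n\times n}$ be symmetric and strictly diagonally dominant with positive diagonal, and let $0\le w\in\mathbb R^n$. Then there are $h_1,\dots,h_n\in\mathbb R^n$ with*

$$h_i^TGh_j=0\ \ (i\ne j),\qquad \|h_i\|_\infty=1,\qquad w^T|h_i|\le\|w\|_1/i, \tag{2.1}$$

*such that every odd, nondecreasing, $1$-Lipschitz function $\phi$ satisfies*

$$\phi(h_i)^TG\,\phi(h_i)\le\phi(1)\,h_i^TGh_i. \tag{2.2}$$

*Proof.* For $v\in\Omega\subseteq\{1,\dots,n\}$, let $h^{\Omega,v}$ be the unique vector that agrees with $e_v$ on $\Omega$ and for which $Gh^{\Omega,v}$ vanishes outside $\Omega$. By diagonal dominance, a vector $h$ with $Gh$ vanishing outside $\Omega$ attains its largest modulus on $\Omega$. Thus $\|h^{\Omega,v}\|_\infty=1$. Applying the same observation to all sums $\sum_{v\in\Omega}\pm h^{\Omega,v}$ gives $\sum_{v\in\Omega}|h^{\Omega,v}|\le1$ entrywise. Hence some $v\in\Omega$ has $w^T|h^{\Omega,v}|\le\|w\|_1/|\Omega|$.

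Start with $\Omega_n:=\{1,\dots,n\}$. For $i=n,\dots,1$ choose such a $v$ in $\Omega_i$, and set $h_i:=h^{\Omega_i,v}$ and $\Omega_{i-1}:=\Omega_i\setminus\{v\}$. For $j>i$ the vector $h_j$ vanishes on $\Omega_i$, which contains the support of $Gh_i$. This proves (2.1).

The matrix $G$ is a nonnegative combination of matrices $ff^T$ with $f=e_k$ or $f=e_k\pm e_l$. The assumptions on $\phi$ give $(f^T\phi(h))^2\le(f^T\phi(h))(f^Th)$ for these $f$ and every $h$. Therefore $\phi(h_i)^TG\phi(h_i)\le\phi(h_i)^TGh_i$. On $\Omega_i$ we have $\phi(h_i)=\phi(1)h_i$, and (2.2) follows. □

An admissible matrix can now be replaced by an exact orthogonalizer, whose columns may be full but are small in the $1$-norm. Put

$$L_n:=(2+\log n)(3+2\ln n).$$

**Theorem 2.2.** *Let $S$ be admissible for $A$, and let $B\in\{A,I\}$. Then $A$ has full rank, and there is $T=(t_1,\dots,t_n)\in\mathbb R^{n\times n}$ such that $AT$ has orthonormal columns and*

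$$\sum_{i=1}^n\|Bt_i\|_1^2\le L_n\,\|BA^+\|_2^2\,\operatorname{nnz}(BS). \tag{2.3}$$

*Remark.* Necessarily $TT^T=(A^TA)^{-1}$. For $B=I$ this gives a lower bound for each individual matrix:

$$\operatorname{nnz}(S)\ge\frac{\sigma_n(A)^2}{L_n}\sum_{i,j}\big|\big((A^TA)^{-1}\big)_{ij}\big| .$$

For bounded condition number the right side is $\mathcal O(n^{3/2})$, so nearly quadratic bounds need the finer information in (2.3).

*Proof.* Let $G:=X^TX$. By (1.1) there is $v>0$ with $|I-G|v<v$, so that $\sum_{j\ne i}|G_{ij}|v_j<G_{ii}v_i$. Replacing $S$ by $S\operatorname{diag}(v)$ changes neither the pattern of $S$ nor that of $AS$. We may therefore assume that $G$ is strictly diagonally dominant. In particular $G$ is positive definite, and $A$ and $S$ have full rank.

Let $w_k$ be the number of nonzeros in column $k$ of $BS$, and let $\omega:=\operatorname{nnz}(BS)$. Take the $h_i$ of Lemma 2.1 and set $t_i:=Sh_i/(h_i^TGh_i)^{1/2}$. Then $AT$ has orthonormal columns. Since $BS=BA^+X$, every $u\in\mathbb R^n$ satisfies

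$$\|BSu\|_1^2\le\operatorname{nnz}(BSu)\,\|BSu\|_2^2\le\|BA^+\|_2^2\Big(\sum_{u_k\ne0}w_k\Big)u^TGu. \tag{2.4}$$

Let $J:=\lceil\log n\rceil$, let $a_j:=2^{-j}$ for $0\le j\le J$, and let $a_{J+1}:=0$. Define

$$\phi_j(s):=\operatorname{sign}(s)\big(\min(|s|,a_j)-\min(|s|,a_{j+1})\big).$$

Then $h_i=\sum_{j=0}^J\phi_j(h_i)$, and $\phi_j(s)\ne0$ only if $|s|>a_{j+1}$. Also $\phi_j(1)=a_{j+1}$ for $j<J$, and $\phi_J(1)\le1/n$. The Cauchy–Schwarz inequality, (2.4) and (2.2) give

$$\frac{\|Bt_i\|_1^2}{\|BA^+\|_2^2}\le(J+1)\sum_{j=0}^J\phi_j(1)\sum_{k:\,|(h_i)_k|>a_{j+1}}w_k\le(J+1)\Big(2w^T|h_i|+\frac\omega n\Big).$$

Summing over $i$ and using (2.1) proves (2.3). □

We also need some standard probabilistic estimates [14]. If a matrix $H$ has $N$ rows and entries bounded by $\mu$ in modulus, then Hoeffding's inequality gives, for any indices $j_1,\dots,j_t$,

$$\mathbb E\Big\|H\sum_{i=1}^t\epsilon_ie_{j_i}\Big\|_\infty^2\le C\mu^2t\log(2N). \tag{2.5}$$

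For independent random functions $\xi_j$, symmetrization gives

$$\mathbb E\sup_x\Big|\sum_j\big(\xi_j(x)-\mathbb E\xi_j(x)\big)\Big|\le2\,\mathbb E\sup_x\Big|\sum_j\epsilon_j\xi_j(x)\Big|. \tag{2.6}$$

The next lemma is the combination of Maurey's and Dudley's arguments used by Rudelson and Vershynin [8].

**Lemma 2.3.** *Let $N\ge2$, and let $\mathcal B\subset\mathbb R^N$ contain $0$ and lie in the $1$-norm ball of radius $R$. Let $\|\cdot\|_*$ be a seminorm with*

$$\mathbb E\Big\|\sum_{i=1}^t\epsilon_ie_{j_i}\Big\|_*\le a\sqrt t$$

*for all $t$ and all indices $j_i$. If $f:\mathcal B\to\mathbb R^M$ satisfies $f(0)=0$ and $\|f(x)-f(x')\|_2\le\|x-x'\|_*$, then*

$$\mathbb E\sup_{x\in\mathcal B}\Big|\sum_j\epsilon_jf_j(x)\Big|\le CaR\log^{3/2}N.$$

*Proof.* Let $\mathcal N(u)$ be the least number of $\|\cdot\|_*$-balls of radius $u$ covering the $1$-norm ball of radius $R$. Since $\|x\|_*\le a\|x\|_1$, we have $\mathcal N(aR)=1$ and $\ln\mathcal N(u)\le N\ln(1+2aR/u)$.

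Every point of that ball is the mean of a random vector with values in $\{0,\pm Re_1,\dots,\pm Re_N\}$. By symmetrization, the average of $t$ independent copies is at expected distance at most $2aR/\sqrt t$ from the point. There are at most $(2N+1)^t$ such averages. Thus $\ln\mathcal N(u)\le C(aR/u)^2\log N$ for $u\le aR$.

The set $f(\mathcal B)$ is covered by $\mathcal N(u)$ Euclidean balls of radius $2u$. Dudley's inequality [14, Section 8.1] therefore bounds the expectation by $C\int_0^{aR}\sqrt{\ln\mathcal N(u)}\,du$. Use the first estimate below $u=aR/\sqrt N$ and the second above. □

## 3. Random sparse matrices.

Throughout this section fix integers $0<c<d$ with

$$6cd\le e^{c/8}\qquad\text{and}\qquad d<q^3,\quad\text{where }q:=\lfloor c/2\rfloor. \tag{3.1}$$

Constants may depend on $c$ and $d$. Let $A$ be uniformly distributed over the matrices in $\{0,\pm1\}^{m\times n}$ with exactly $c$ nonzeros in each row and $d$ in each column, and let $n\to\infty$ with $mc=nd$. Given the pattern, the signs are independent. We identify the pattern with its bipartite graph of rows and columns, and write $a_J$ for column $J$.

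Every such pattern has a set of *reserved* columns such that each row meets at least one reserved column and at least $q+1$ unreserved ones. To see this, reserve each column independently with probability $1/4$. A given row meets none, or at least $c/2$, with probability at most $2e^{-c/8}$. This event depends on at most $c(d-1)$ others, so the Lovász local lemma [1] applies by (3.1). We fix one such set for each pattern.

Modulo the range of $A$, most unit vectors are close to vectors with very small entries. The construction is a variant of the tree vectors in [4].

**Lemma 3.1.** *Let $k\ge1$ and $(cd)^k\le n$. There are $V,\Delta\in\mathbb R^{m\times m}$, depending only on the pattern and the signs in the unreserved columns, such that all columns of $I-V-\Delta$ lie in the range of $A$ and*

$$\max_{u,v}|V_{uv}|\le q^{-k},\qquad\|V\|_F^2\le m(d/q)^k,\qquad\mathbb E\|\Delta\|_F^2\le C(cd/q)^{2k}. \tag{3.2}$$

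*Proof.* Fix a row $u$. We grow a tree with root $u$ at level $0$, together with a vector $z$ that is initially $e_u$. The rows of the tree at levels below $k$ are visited in order of their levels. All choices depend only on the pattern.

At a row $v$ of level $j$, choose $q$ unreserved columns adjacent to $v$, excluding its parent. A column enters the tree only together with all its rows, so the chosen columns are new. Suppose their $q(d-1)$ other rows are distinct and new as well. Then attach the columns and these rows to the tree, give the rows level $j+1$, and replace $z$ by

$$z-\frac{z_v}q\sum_{J\text{ chosen}}A_{vJ}\,a_J .$$

This annihilates $z_v$ and creates entries of modulus $|z_v|/q$ at the new rows. Otherwise call $v$ *blocked* and change nothing.

At the end, $e_u-z$ is in the range of $A$. The vector $z$ is supported on the rows of level $k$ and the blocked rows, with modulus $q^{-j}$ at level $j$. Let these two parts be $Ve_u$ and $\Delta e_u$. There are at most $(qd)^k$ rows of level $k$, which proves the assertions on $V$.

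For $1\le j\le k$, consider the subgraph induced by the vertices within distance $2j$ of $u$. Extend our tree up to level $j$ to a spanning tree of this subgraph, and let $\chi_j$ be the number of omitted edges. If a row of level $j-1$ is blocked, the edges at its chosen columns close a cycle with the tree, so one of them is omitted. Each edge is charged in this way by at most $d$ rows. Hence at most $d\chi_j$ rows of level $j-1$ are blocked.

In the configuration model, a breadth-first search of this subgraph reveals at most $2(cd)^j$ edges. Each leads to a vertex already discovered with conditional probability at most $C(cd)^j/n$. The configuration is simple with probability bounded away from zero [15], and is then uniformly distributed. Therefore $\mathbb E\chi_j\le C(cd)^{2j}/n$, and

$$\mathbb E\|\Delta e_u\|_2^2\le\sum_{j=1}^kq^{-2(j-1)}d\,\mathbb E\chi_j\le\frac Cn\,(cd/q)^{2k}.$$

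Summing over $u$ completes the proof. □

**Theorem 3.2.** *Assume (3.1), and define*

$$\beta:=\frac{\log(q^3/d)}{\log(c^2d^3/q^3)}\in(0,1).$$

*With probability tending to one, every admissible $S$ satisfies*

$$\min\{\operatorname{nnz}(S),\operatorname{nnz}(AS)\}\ge\frac{n^{1+\beta}}{\log^9n}.$$

*Remark.* The bound on $AS$ applies however $S$ is represented. Storing $S$ as a product of factors does not help as long as $X$ is formed.

*Proof.* Let $k$ be maximal with $(c^2d^3/q^3)^k\le n/\log n$. Since $c^2d^3/q^3\ge cd$, Lemma 3.1 applies for large $n$. Set

$$\Gamma:=(d/q)^{k/2},\qquad K:=(q^3/d)^k/\log^5n.$$

Then $K\ge n^\beta/(C\log^6n)\ge1$ for large $n$, and (3.2) gives

$$\|V\|_F^2\le m\Gamma^2,\qquad\Gamma^2\,\mathbb E\|\Delta\|_F^2\le Cm/\log n. \tag{3.3}$$

For each row $u$ choose, depending only on the pattern, an adjacent reserved column $J(u)$. Define $W\in\mathbb R^{m\times m}$ by

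$$We_u:=e_u-A_{u,J(u)}\,a_{J(u)}.$$

Write $W=\sum_JW_J$, where $W_J$ retains the columns $u$ with $J(u)=J$. The diagonal of $W_J$ is zero. Its nonzero entries have the form $-A_{uJ}A_{vJ}$ with $u\ne v$ adjacent to $J$. Thus, given the pattern and the unreserved signs, $V$ is fixed and the $W_J$ are independent with mean zero. Since all degrees are bounded, $\|W\|_2\le C$ and

$$\Big(\sum_J(y^TW_Jx)^2\Big)^{1/2}\le C\min\{\|y\|_\infty\|x\|_2,\ \|y\|_2\|x\|_\infty\}. \tag{3.4}$$

We first show that the quadratic form of $VWV$ is small on the unit ball $\mathcal B$ of the norm

$$\nu(x):=\max\{\|x\|_1/\sqrt K,\ \|Vx\|_2/\Gamma,\ \|V^Tx\|_2/\Gamma\}.$$

Let $\delta:=\sup_{x\in\mathcal B}|x^TVWVx|$ and $f_J(x):=x^TVW_JVx$. For $x,x'\in\mathcal B$, (3.4) gives

$$\|f(x)-f(x')\|_2\le C\Gamma\big(\|V(x-x')\|_\infty+\|V^T(x-x')\|_\infty\big).$$

By (2.5) and (3.2), this seminorm satisfies the hypothesis of Lemma 2.3 with $a=C\Gamma q^{-k}\sqrt{\log n}$. Apply (2.6) to the $f_J$, and then Lemma 2.3 conditionally on $A$. We obtain

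$$\mathbb E\delta\le C\Gamma q^{-k}\sqrt K\log^2n=C/\sqrt{\log n}.$$

By Markov's inequality and (3.3), with probability tending to one,

$$\delta\le\log^{-1/4}n\qquad\text{and}\qquad\Gamma^2\|\Delta\|_F^2\le m\log^{-1/2}n. \tag{3.5}$$

Assume (3.5), and let $S$ be admissible. Theorem 2.2 with $B=A$ gives an orthonormal basis $x_1,\dots,x_n$ of the range of $A$ with

$$\Lambda:=\sum_i\|x_i\|_1^2\le L_n\operatorname{nnz}(AS).$$

Let $P:=I-\sum_ix_ix_i^T$. The columns of $I-V-\Delta$ and of $I-W$ lie in the range of $A$. Hence $P(V+\Delta)=P$ and $PW=P$, so that

$$\operatorname{tr}\big(P(V+\Delta)W(V+\Delta)\big)=\operatorname{tr}P=m-n. \tag{3.6}$$

The terms containing $\Delta$ contribute at most $\|W\|_2(2\|V\|_F\|\Delta\|_F+\|\Delta\|_F^2)$ in modulus. This is $o(m)$ by (3.3) and (3.5).

For any orthonormal family $(y_i)$, both $\sum\|Vy_i\|_2^2$ and $\sum\|V^Ty_i\|_2^2$ are at most $m\Gamma^2$. Applying this to the unit vectors and to the $x_i$ gives

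$$|\operatorname{tr}(PVWV)|\le\delta\sum_{u=1}^m\nu(e_u)^2+\delta\sum_{i=1}^n\nu(x_i)^2\le\delta\,(5m+\Lambda/K).$$

Now $m-n=(1-c/d)m$ and $\delta\to0$. Thus (3.6) forces $\Lambda\ge mK$ for large $n$. Consequently

$$d\operatorname{nnz}(S)\ge\operatorname{nnz}(AS)\ge\frac{mK}{L_n}\ge\frac{n^{1+\beta}}{C\log^8n}.\qquad\square$$

These matrices are well-conditioned. Guruswami, Manohar and Mosheiff [4] proved that for fixed $3\le c<d$, with probability tending to one, all $n$ singular values of $A$ lie in

$$\big[\sqrt{d-1}-\sqrt{c-1}-o(1),\ \sqrt{d-1}+\sqrt{c-1}+o(1)\big]. \tag{3.7}$$

**Corollary 3.3.** *For every $\varepsilon>0$ there are $c<d$ such that, with probability tending to one, $\operatorname{cond}(A)\le1+\varepsilon$ and every admissible $S$ satisfies*

$$\min\{\operatorname{nnz}(S),\operatorname{nnz}(AS)\}\ge n^{2-\varepsilon}.$$

*Proof.* Choose an integer $\lambda\ge2$ with $(\sqrt\lambda+1)/(\sqrt\lambda-1)<1+\varepsilon$, and put $d:=\lambda c$. Then (3.7) gives the condition number. As $c\to\infty$, (3.1) eventually holds and $\beta\to1$. □

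## 4. Prescribed sparsity and condition number.

Section 3 needs fairly large $c$ and $d$. We now construct matrices with as few as four nonzeros per row and column.

For $N$ a power of two, let $H_N$ be the orthogonal Walsh–Hadamard matrix. Its rows and columns are indexed by binary vectors, and its entries are $(-1)^{\xi\cdot z}/\sqrt N$. The first step of the following proof is the restricted isometry argument of [8].

**Lemma 4.1.** *Let $K\le N$ be powers of two with $N\ge2$. There are a permutation matrix $\Pi$ and a diagonal sign matrix $D$ such that*

$$U:=(I_{N/K}\otimes H_K)\,D\,\Pi\,H_N$$

*satisfies, for all $x,y\in\mathbb R^N$,*

$$|y^TUx|\le\frac\delta2\Big(\|x\|_2^2+\|y\|_2^2+\frac{\|x\|_1^2+\|y\|_1^2}K\Big),\qquad\delta:=C_1\sqrt{K/N}\,\log^4N. \tag{4.1}$$

*Here $C_1\ge1$ is an absolute constant.*

*Proof.* Let $\mathcal B:=\{x:\|x\|_2\le1,\ \|x\|_1\le\sqrt K\}$. By homogeneity it suffices to prove $|y^TUx|\le\delta$ for $x,y\in\mathcal B$.

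Index $\hat x:=H_Nx$ by pairs $(\xi,\eta)$ of binary vectors, with $K$ values of $\xi$ and $N/K$ values of $\eta$. Choose the values $\psi(\xi)$ independently and uniformly among the latter, and put

$$\mu:=\sup_{x\in\mathcal B}\sum_\xi\hat x(\xi,\psi(\xi))^2.$$

For fixed $x\in\mathcal B$ the sum has mean at most $K/N$. The map $f(x):=(\hat x(\xi,\psi(\xi))^2)_\xi$ satisfies $\|f(x)-f(x')\|_2\le2\sqrt\mu\,\|H_N(x-x')\|_\infty$ on $\mathcal B$. Thus (2.5), (2.6), Lemma 2.3 and Jensen's inequality give

$$\mathbb E\mu\le K/N+C\sqrt{(K/N)\,\mathbb E\mu}\,\log^2N.$$

We may therefore fix $\psi$ with $\mu\le C(K/N)\log^4N$.

Define $\Pi$ by $(\Pi\hat x)(\xi,\eta):=\hat x(\xi,\psi(\xi)+\eta)$. A translation of $\hat x$ corresponds to sign changes in $x$, and these preserve $\mathcal B$. Hence for $x\in\mathcal B$, each block of $\Pi\hat x$ with fixed $\eta$ has squared norm at most $\mu$.

Split $y$ into the corresponding blocks $y_\eta$, and choose the signs in $D$ at random. Then

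$$y^TUx=\sum_{\xi,\eta}\epsilon_{\xi,\eta}\,g_{\xi,\eta}(x,y),\qquad g_{\xi,\eta}(x,y):=(\Pi\hat x)(\xi,\eta)\,(H_Ky_\eta)(\xi).$$

On $\mathcal B\times\mathcal B$ we have

$$\|g(x,y)-g(x',y')\|_2\le\|H_N(x-x')\|_\infty+\sqrt\mu\Big(\sum_\eta\|H_K(y_\eta-y'_\eta)\|_\infty^2\Big)^{1/2}.$$

Applying (2.5) to $H_N$ and to each block shows that this seminorm on $\mathbb R^{2N}$ satisfies the hypothesis of Lemma 2.3 with

$$a=C\sqrt{\log N}\,\big(N^{-1/2}+\sqrt{\mu/K}\big)\le CN^{-1/2}\log^{5/2}N.$$

That lemma, with $R=2\sqrt K$, gives $\mathbb E\sup|y^TUx|\le C\sqrt{K/N}\log^4N$. Some $D$ achieves this bound. □

For $\kappa>1$ put

$$\theta:=\frac{\kappa-1}{\kappa+1}.$$

The next lemma encodes a damped product of orthogonal matrices in an inverse, a device also used in [5].

**Lemma 4.2.** *Let $U=U_{2\ell}\cdots U_1\in\mathbb R^{N\times N}$ with $\ell\ge1$, where the factors are orthogonal with at most $b$ nonzeros per row and column. For $m\ge n\ge(\ell+1)N$ there is $A\in\mathbb R^{m\times n}$, with at most $2b$ nonzeros per row and column and singular values in $[\kappa^{-1/2},\kappa^{1/2}]$, such that $(A^TA)^{-1}$ has the principal submatrix*

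$$\begin{pmatrix}I&\theta^\ell U^T\\\theta^\ell U&I\end{pmatrix}. \tag{4.2}$$

*Proof.* After padding with an identity block and zero rows, it suffices to treat $m=n=(\ell+1)N$. For $x=(x_0,\dots,x_\ell)$ with $x_j\in\mathbb R^N$ define

$$(Ax)_0:=x_0,\qquad(Ax)_j:=\frac{U_{2j}^Tx_j-\theta U_{2j-1}x_{j-1}}{\sqrt{1-\theta^2}}\quad(1\le j\le\ell).$$

This matrix has the asserted sparsity. Set $Q_0:=I$, $Q_j:=U_{2j}\cdots U_1$ and $z_j:=Q_j^Tx_j$. Then

$$\|Ax\|_2^2=\|z_0\|_2^2+\sum_{j=1}^\ell\frac{\|z_j-\theta z_{j-1}\|_2^2}{1-\theta^2}=z^T(B\otimes I)z.$$

Here $(1-\theta^2)B$ is tridiagonal, with diagonal $(1,1+\theta^2,\dots,1+\theta^2,1)$ and off-diagonal entries $-\theta$. Gershgorin's theorem places the eigenvalues of $B$ in $[1/\kappa,\kappa]$. Direct multiplication shows $(B^{-1})_{ij}=\theta^{|i-j|}$. Thus block $(i,j)$ of $(A^TA)^{-1}$ is $\theta^{|i-j|}Q_iQ_j^T$, and the blocks $0$ and $\ell$ give (4.2). □

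**Theorem 4.3.** *Let $d\ge4$ be a power of two, let $\kappa>1$, and suppose*

$$\tau:=\frac{\log(1/\theta)}{\log(d/2)}<1,\qquad\text{equivalently}\qquad\kappa>1+\frac4{d-2}.$$

*For all $m\ge n\ge2$ there is $A\in\mathbb R^{m\times n}$, with at most $d$ nonzeros per row and column and $\operatorname{cond}(A)\le\kappa$, such that every admissible $S$ satisfies*

$$\operatorname{nnz}(S)\ge\frac{n^{2/(1+\tau)}}{C\,\kappa\,d^4\log^{12}n}.$$

*Remark.* For $d=4$ and $\kappa=100$ the exponent exceeds $1.94$. Since $C$ is absolute, $\kappa$ may depend on $n$. The choice $d=4$, $\kappa=\log n$ gives $n^2/(C\log^{13}n)$ for large $n$.

*Proof.* An admissible $S$ is nonsingular, so $\operatorname{nnz}(S)\ge n$. This settles the case $n<d$, with $A$ an identity matrix padded by zero rows.

Otherwise put $b:=d/2$, so that $\theta=b^{-\tau}>1/b$. Let $r\ge1$ be maximal with $(r+1)b^r\le n$, and set $N:=b^r$. Then $N\ge n/(3b\log n)$, and

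$$Z:=\Big(\frac{\theta N^2}{4C_1^2\log^8N}\Big)^{1/(1+\tau)}\ge\frac{n^{2/(1+\tau)}}{Cb^3\log^{10}n}. \tag{4.3}$$

If $Z<N$, the trivial bound again suffices. If not, choose $K=b^k$ with $k\ge0$ and $NK\le Z<bNK$. Since $Z<N^2$, we have $k<r$.

Take $U$ from Lemma 4.1. The matrix $H_N$ is a product of $r$ factors $I\otimes H_b\otimes I$, and $I\otimes H_K$ is a product of $k$ such factors. Absorb $D\Pi$ into one factor and append an identity if necessary. Then Lemma 4.2 applies with $\ell:=\lceil(r+k)/2\rceil\le r$. Let $A$ be the resulting matrix. From $NK\le Z$ we obtain

$$\theta^{2\ell}\ge\theta(NK)^{-\tau}\ge4C_1^2(K/N)\log^8N=4\delta^2.$$

Let $S$ be admissible, and take $T$ from Theorem 2.2 with $B=I$. Let $x_i$ and $y_i$ be the parts of $t_i$ in the two blocks of (4.2). Since $TT^T=(A^TA)^{-1}$,

$$\sum_i\|x_i\|_2^2=\sum_i\|y_i\|_2^2=N,\qquad\sum_iy_i^TUx_i=\theta^\ell N.$$

Summing (4.1) over $i$ gives

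$$2\delta N\le\theta^\ell N\le\delta N+\frac\delta{2K}\sum_i\|t_i\|_1^2.$$

Hence $\sum_i\|t_i\|_1^2\ge2NK>2Z/b$. By (2.3) the sum is at most $\kappa L_n\operatorname{nnz}(S)$, and (4.3) finishes the proof. □

## 5. Upper bounds.

For comparison we record what polynomial approximation achieves. The method is classical; see [3].

**Lemma 5.1.** *Let $A$ have at most $d$ nonzeros per row and column, and let $\operatorname{cond}(A)\le\kappa$ with $\kappa>1$.*

*(i) If $\kappa\le1+1/d$, then a multiple $S$ of the identity satisfies $\|I-X^TX\|_\infty<1$.*

*(ii) For every integer $k\ge0$ there is $S$ with at most $d^{2k}$ nonzeros per column and $\|I-X^TX\|_2\le4\theta^{k+1}$.*

*Proof.* Scale $A$ so that the spectrum of $M:=A^TA$ lies in $[(1-\theta)^2,(1+\theta)^2]$. Each row of $M$ has at most $d^2$ nonzeros, including the diagonal.

For $S:=(1+\theta^2)^{-1/2}I$ we get $\|I-X^TX\|_\infty\le d\|I-X^TX\|_2<2d\theta$. This proves (i).

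For (ii), let $g(\lambda)$ be the Chebyshev polynomial of degree $k+1$ evaluated at $(1+\theta^2-\lambda)/(2\theta)$. Then $|g|\le1$ on the spectrum of $M$. For real $t$ we have $g(-t^2)\ge g(0)\ge\theta^{-k-1}/2$. The function

$$p(\lambda):=\frac2\pi\int_0^\infty\frac{1-g(\lambda)/g(-t^2)}{\lambda+t^2}\,dt$$

is a polynomial of degree at most $k$. On the spectrum it satisfies $|1-\sqrt\lambda\,p(\lambda)|\le\eta:=1/g(0)<1$. Thus $S:=(1+\eta^2)^{-1/2}p(M)$ has the required sparsity, and $\|I-X^TX\|_2\le2\eta\le4\theta^{k+1}$. □

For $d\ge4$ a power of two, part (i) and Theorem 4.3 place the transition from linear to superlinear worst-case size between $\kappa=1+1/d$ and $\kappa=1+4/(d-2)$. By part (ii), the matrices of Corollary 3.3 pass the spectral norm test, with any fixed tolerance, using $\mathcal O(n)$ nonzeros. For them the whole cost comes from taking absolute values in $I-X^TX$.

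## 6. Summary.

As long as the hypothesis of [9] is checked through an entrywise bound, no choice of $S$ gives $\mathcal O(n^{2-\varepsilon})$ nonzeros, with a fixed $\varepsilon>0$, for all levels of bounded sparsity. This remains true for condition numbers arbitrarily close to one, and for almost all matrices in suitable random families.

The bounds are asymptotic, and their constants are too large to predict behavior at present dimensions. They do not cover methods that bound the spectral norm without taking absolute values, or factorization methods such as [12]. For fixed $d$ and $\kappa$ above the threshold, the worst-case exponent lies between $2/(1+\tau)$ and $2$. Its exact value remains open.
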